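\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Stationary random sampling in chirp space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a stationary point process of finite intensity have $o(H^5)$ solutions,
in probability, of $x_1+\dots+x_4=y_1+\dots+y_4$ in $[0,H]$. We prove that,
almost surely, it determines all uniform limits of sums of linear chirps if
and only if it determines all almost periodic functions. No independence is
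assumed. The statement is false with $O(H^5)$, even for mixing jitter with
uniform marginals. For processes with bounded correlation functions of every
order, the equivalence holds for chirps of all degrees.
\end{abstract}

\section{Introduction. Chirps, translations and dependent sampling}

Write $e(u)=e^{2\pi iu}$. A linear chirp is a signal $e(\omega x+cx^2)$.
Seen from time $t$, its phase is
\begin{equation}
\omega(t+x)+c(t+x)^2=(\omega t+ct^2)+(\omega+2ct)x+cx^2 . \label{shear}
\end{equation}
In the time-frequency plane the chirp therefore follows the line
$\xi=\omega+2ct$, and a translation of time shears the parameters
$(\omega,c)$. Harmonics, for which $c=0$, are fixed by the shear. Every other
chirp is carried off to infinity.

The uniform limits of finite complex linear combinations of harmonics form the
space $\A$ of almost periodic functions. Starting from linear chirps one gets
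a larger space $\LC$. Both are translation invariant algebras, closed under
conjugation. A set $\Lambda\subset\R$ is a \textit{set of uniqueness} for one
of these spaces if the only member that vanishes on $\Lambda$ is zero. A
regular grid is never such a set. A randomly perturbed grid can be one,
however large its step $\lambda$ is:

\begin{theorem}
(Collet \cite{Collet} for $\A$; Carlen and Vilela Mendes \cite{CV} for $\LC$)
If the $X_n$, $n\in\Z$, are independent and uniform on $[0,\lambda]$, then the
points $x_n=n\lambda+X_n$ almost surely form a set of uniqueness.
\end{theorem}

Collet also treated Poisson sampling of $\A$. Ferri, Galindo and G\'omez
\cite{FGG}, adapting a construction of Katznelson, obtained random sets of
uniqueness of density zero for polynomial phases of any fixed degree. Berger
and Strobel \cite{BS} study almost periodic processes sampled along a random
walk. In all these works the sampling times, or their increments, are
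independent. In \cite{Collet,FGG} independence supplies exponential estimates,
which allow one null set to serve for uncountably many frequencies.

For harmonics, the Wiener--Wintner theorem \cite{Assani} provides such a null
set under stationarity alone. Its polynomial versions \cite{Lesigne,Fran} do
not do the same for chirps. They concern a fixed stationary sequence
multiplied by $e(p(n))$, whereas the phase $cx_n^2$ contains the term
$2c\lambda nX_n$, which reads finer and finer digits of the jitter as $n$
grows.

In this paper independence is replaced by a bound on the number of additive
relations among the points of a stationary process of finite intensity. Under
this bound, uniqueness for $\LC$ is equivalent to uniqueness for $\A$
(Section 2). In particular Theorem 1 holds for every stationary weakly mixing
jitter of full support modulo $\lambda$ whose eight-dimensional marginals have
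densities. Section 3 shows that the order of the bound is best possible, and
that mixing alone does not suffice. Section 4 treats phases of all degrees
under the stronger assumption of bounded correlation functions. Sets of
density zero are not considered, and Theorem 1 is not used in the proofs.

\section{A uniqueness result for stationary sampling in chirp space}

By a \textit{stationary process} we mean a random locally finite set
$\Lambda\subset\R$ whose law is invariant under translation by some
$\lambda>0$, and for which $N_H=\#(\Lambda\cap[0,H])$ has finite mean. It is
called (weakly) mixing if that translation is. Let $V_k(H)$ be the number of
solutions in $\Lambda\cap[0,H]$ of
\begin{equation}
\sum_{i=1}^k x_i=\sum_{i=1}^k y_i,\qquad
\Big|\sum_{i=1}^k x_i^2-\sum_{i=1}^k y_i^2\Big|\le 1 . \label{sys}
\end{equation}
The first condition is an exact equality. If it holds only when the $y_i$ are
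a permutation of the $x_i$, then $V_k(H)\le k!\,N_H^k$. Our hypothesis is that,
for some $k\ge4$,
\begin{equation}
V_k(H)/H^{2k-3}\longrightarrow0\quad\mbox{in probability as }H\to\infty .
\label{hyp}
\end{equation}

Let $\B\supset\R$ be the Bohr compactification of $\R$, with Haar probability
measure $dv$, and let $\chi_c$ be the character of $\B$ extending $e(cx)$.
Then $\A=C(\B)$. Every nonconstant chirp has mean value zero on $\R$, so by
Weyl's criterion the curve $(x,x^2)$ is dense in $\B^2$. Hence
$f(x)=F(x,x^2)$ identifies $\LC$ isometrically with $C(\B^2)$. The
\textit{component of rate $c$} of $f$ is the almost periodic function
\[
f_c(x)=\int_\B F(x,v)\,\overline{\chi_c(v)}\,dv .
\]
For a finite sum of chirps, $f(x)=\sum_c f_c(x)e(cx^2)$.

\begin{theorem}
Let $\Lambda$ be a stationary process satisfying (\ref{hyp}). Almost every
configuration has the following properties.

(a) A function $f\in\LC$ vanishes on $\Lambda$ if and only if all its
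components $f_c$ do.

(b) $\Lambda$ is a set of uniqueness for $\LC$ if and only if it is one for
$\A$. In that case
\begin{equation}
\sup_{x\in\Lambda}|f(x)|=\sup_{x\in\R}|f(x)|\qquad\mbox{for all }f\in\LC .
\label{iso}
\end{equation}

If moreover $\Lambda$ is weakly mixing and meets each nonempty open interval
with positive probability, then (\ref{iso}) holds almost surely.
\end{theorem}

\begin{corollary}
Let $(X_n)$ be a stationary weakly mixing real sequence such that $X_0$ has
full support modulo $\lambda$ and any eight terms with distinct indices have a
joint density. Then $\Lambda=\{n\lambda+X_n\}$ almost surely satisfies
(\ref{iso}).
\end{corollary}

Indeed, $[0,\lambda)$ contains one point on average, and each of the countably
many nontrivial relations with $k=4$ has probability zero. So
$V_4(H)\le24N_H^4$, which gives (\ref{hyp}).

The corollary contains Theorem 1. It also covers every stationary Gaussian
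jitter with a nonzero atomless spectral measure, since such a sequence is
weakly mixing \cite{CFS} and has nonsingular covariance matrices. This
includes band-limited jitter, which is determined by its past.

Theorem 2 does not need joint densities. Take
$X_n=\lambda\sum_{j\ge1}2^{-j}\epsilon_{n+j}$ with independent fair bits
$\epsilon_j$. This sequence is mixing and $X_{n+1}=2X_n$ modulo $\lambda$. As
$X_0/\lambda$ is almost surely irrational, a relation among eight points with
indices $n_i\ge0$ forces $2^{n_1}+\dots+2^{n_4}=2^{n_5}+\dots+2^{n_8}$. The
$L^8$ inequality for lacunary series \cite[Ch.~V]{Zyg} gives $V_4(H)=O(H^4)$,
so (\ref{iso}) holds here too.

The main step towards Theorem 2 concerns the logarithmic means
\[
L_T(f)=\frac1{\log T}\sum_{x\in\Lambda\cap[1,T]}\frac{f(x)}x .
\]

\begin{theorem}
Let $\Lambda$ be a stationary process satisfying (\ref{hyp}), with law
invariant under all translations. There is a nonrandom sequence $T_j\to\infty$
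such that, almost surely,
\[
\lim_{j\to\infty}L_{T_j}\big(e(\omega x+cx^2)\big)=0
\qquad\mbox{for all }\omega\in\R\mbox{ and all }c\ne0 .
\]
\end{theorem}

The idea is as follows. In a window of fixed length, the frequencies that
resonate with the sample form a set of small density. A chirp with a large
mean must have its frequency in this set much of the time. Its rate $c$ may
depend on the whole configuration, so we need a maximal inequality over lines
in the time-frequency plane. We use C\'ordoba's $L^2$ argument for the Kakeya
maximal function \cite{Cordoba}. At a single scale that argument loses a
logarithm. Two lines cross only once, however, and the loss disappears on
averaging over scales. This is the reason for using $L_T$.

For $G\subset\R$, let $\Delta(G)$ be the upper density of the set of integers
$n\ge1$ for which $(n-1,n]$ meets $G$.

\begin{lemma}
Let the law of $\Lambda$ be invariant under all translations. Let
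$G(\Lambda)\subset\R$ be open, with $\one\{\xi\in G(\Lambda)\}$ jointly
measurable. For $0<a<b$ there is a constant $C$, depending only on $a,b$, such
that
\[
\limsup_{T\to\infty}\frac1{\log T}\,E\sup_{a\le c\le b}
\int_1^T\one\{ct\in G(\Lambda-t)\}\frac{dt}t
\le C\big(E\,\Delta(G(\Lambda))\big)^{1/2}.
\]
\end{lemma}

\pf{Proof} Fix $T\ge2$. By Fatou's lemma the integral is lower semicontinuous
in $c$, so the supremum can be taken over a countable dense set. Choose a
measurable $c(\Lambda)$ that attains it to within $1$, and put
\[
c_j=c(\Lambda+j),\qquad \ell_j(s)=c_j\,(s+j).
\]
Write $t=j+s$ with $0\le s<1$, and replace $\Lambda$ by $\Lambda+j$ in the
$j$th term. The expected supremum is then at most $1+I$, where
\[
I=E\int_0^1\sum_{1\le j\le T}\frac1j\,\one\{\ell_j(s)\in G(\Lambda-s)\}\,ds .
\]
Let $m_n(s)$ be the sum of $1/j$ over those $1\le j\le T$ with
$\ell_j(s)\in(n-1,n]$. It vanishes unless $1\le n\le 2bT+1$. Let $g_n(\Lambda)$
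be the indicator that $(n-1,n]$ meets $G(\Lambda)$. The integrand of $I$ is at
most $\sum_n m_n(s)g_n(\Lambda-s)$. By the Cauchy--Schwarz inequality and
stationarity,
\begin{equation}
I^2\le\Big(E\sum_{1\le n\le2bT+1}\frac{g_n(\Lambda)}n\Big)
\Big(E\int_0^1\sum_n n\,m_n(s)^2\,ds\Big). \label{CS}
\end{equation}
Upper logarithmic density does not exceed upper density. By the reverse Fatou
lemma, the first factor is therefore at most $(E\Delta(G(\Lambda))+o(1))\log T$.

If $i\le j$ both contribute to $m_n(s)$, then $n\le(2b+1)i$ and
$|\ell_i(s)-\ell_j(s)|\le1$. Hence
\[
\sum_n n\,m_n(s)^2\le 2(2b+1)\sum_{1\le i\le j\le T}\frac1j\,
\one\{|\ell_i(s)-\ell_j(s)|\le1\}.
\]
Put $h=j-i$ and $u=s+j\le 2j$. Then $\ell_i(s)-\ell_j(s)=(c_i-c_j)u-c_ih$, and
$(c_i,c_j)$ has the law of $(c_0,c_h)$. The second factor in (\ref{CS}) is thus
at most
\[
4(2b+1)\sum_{0\le h\le T}E\int_1^{T+1}
\one\{|(c_0-c_h)u-c_0h|\le1\}\frac{du}u .
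\]
For $h<2/a$ we bound the integral by $\log(T+1)$. For $h\ge2/a$, the
admissible $u>0$ form either the empty set or an interval whose endpoints have
ratio $(c_0h+1)/(c_0h-1)$. The integral is then at most $4/(ah)$, whatever the
value of $c_0-c_h$. So the second factor is $O(\log T)$. \qed

To describe the resonant frequencies, put
\[
S_H(\Lambda;\xi,c)=\sum_{x\in\Lambda\cap[0,H]}e(\xi x+cx^2).
\]
Fix $0<\delta<1$ and $A,M\ge2$. If $N_H>MH$, let $G_H(\Lambda)$ be empty.
Otherwise let it be the open set of those $\xi$ such that
$|S_H(\Lambda;\xi+\omega,c)|>\delta H$ for some $\omega,c\in[-A,A]$.

\begin{lemma}
For $H\ge1$ one has $\Delta(G_H(\Lambda))\le C\,V_k(H)/H^{2k-3}$, where $C$
depends only on $k,\delta,A,M$.
\end{lemma}

\pf{Proof} We may assume $N_H\le MH$. Then $|\partial_\xi S_H|\le2\pi MH^2$ and
$|\partial_cS_H|\le2\pi MH^3$. Let $\eta=\delta/(8\pi M)$. If $(n-1,n]$ meets
$G_H$, then $|S_H|\ge\delta H/2$ on a rectangle with sides $2\eta/H$ and
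$2\eta/H^2$, contained in $[n-A-2,n+A+1]\times[-A-1,A+1]$. As $n$ varies,
these boxes have bounded overlap. Choose an integrable $\phi\ge0$ with
$\phi\ge1$ on $[-A-1,A+1]$, whose Fourier transform
$\hat\phi(u)=\int\phi(c)e(cu)\,dc$ is supported in $[-1,1]$. Then
\[
\Delta(G_H)\,H^{2k-3}\le C\lim_{R\to\infty}\frac1R\int_0^R\!\!\int_\R
|S_H(\Lambda;\xi,c)|^{2k}\phi(c)\,dc\,d\xi .
\]
On expanding the power, the limit becomes the sum of
$\hat\phi(\sum x_i^2-\sum y_i^2)$ over the tuples with $\sum x_i=\sum y_i$.
This is at most $\|\phi\|_1V_k(H)$. \qed

\pf{Proof of theorem 3} Let $Q_A=[-A,A]\times[1/A,A]$, and let $Z_T$ be the
supremum over $Q_A$ of $|L_T(e(\omega x+cx^2))|$. We show that $EZ_T\to0$. For
an integer $H\ge1$ set
\[
w(x)=\frac1H\int_{[x-H,x]\cap[1,T]}\frac{dt}t .
\]
On $[H+1,T]$ we have $1/x\le w(x)\le1/(x-H)$. Outside this interval, $w$ and
$x^{-1}\one_{[1,T]}$ are bounded by $1$ and supported in
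$[1,H+1]\cup[T,T+H]$. Their $L^1$ distance is therefore bounded as
$T\to\infty$. The mean measure of $\Lambda$ is a multiple of Lebesgue measure,
so replacing the weights in $L_T$ by $w$ changes $EZ_T$ by $o(1)$. By
(\ref{shear}),
\[
\Big|\sum_{x\in\Lambda}w(x)e(\omega x+cx^2)\Big|\le
\int_1^T\frac{|S_H(\Lambda-t;\omega+2ct,c)|}H\,\frac{dt}t .
\]
Let $R_H(\Lambda)=H^{-1}N_H\one\{N_H>MH\}$. For $(\omega,c)\in Q_A$,
\[
\frac{|S_H(\Lambda-t;\omega+2ct,c)|}H\le
\delta+R_H(\Lambda-t)+M\,\one\{2ct\in G_H(\Lambda-t)\}.
\]
Lemmas 1 and 2 now give, with $C$ independent of $H$,
\[
\limsup_{T\to\infty}EZ_T\le\delta+ER_H+
C\Big(E\min\big(1,V_k(H)/H^{2k-3}\big)\Big)^{1/2}.
\]
The last term tends to zero as $H\to\infty$, by (\ref{hyp}). The variables
$N_H/H$ are averages of identically distributed integrable variables, hence
uniformly integrable. Thus $\sup_HER_H\to0$ as $M\to\infty$. Since $\delta$ is
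arbitrary, $EZ_T\to0$.

Choose $T_j\ge j$ so that $EZ_{T_j}\le2^{-j}$ for $A=j$. The sum over $j\ge2$ of
these suprema is almost surely finite, which settles all $c>0$ at once.
Complex conjugation gives $c<0$. \qed

The remaining ingredient involves only almost periodic functions. It is a
consequence of the classical Wiener--Wintner theorem.

\begin{lemma}
Let $\Lambda$ be a stationary process.

(a) Almost surely, every nonnegative $g\in\A$ that is positive at some point of
$\Lambda$ satisfies $\liminf T^{-1}\sum_{x\in\Lambda\cap[0,T]}g(x)>0$, and
hence $\liminf L_T(g)>0$.

(b) If $\Lambda$ is weakly mixing and meets each nonempty open interval with
positive probability, it is almost surely a set of uniqueness for $\A$.
\end{lemma}

\pf{Proof} Take $\lambda=1$. Let $I$ be an open interval with rational
endpoints and length at most $1$, and let $E_I$ be the event that $\Lambda$
meets $I$. We claim that for almost every $\Lambda\in E_I$,
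\begin{equation}
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\beta(n)\one_{E_I}(\Lambda-n)>0
\label{WW}
\end{equation}
for all almost periodic sequences $\beta\ge0$ with $\beta(0)>0$. It is enough
to test the sequences $\prod_{i\le r}\max(0,1-r\,\mathrm{dist}(n\theta_i,\Z))$,
so the exceptional set is analytic, hence universally measurable. By ergodic
decomposition we may therefore assume that $\Lambda\mapsto\Lambda-1$ is ergodic.

Let $\pi$ be the map onto the Kronecker factor, which is a rotation by $\alpha$
of a compact metrizable abelian group $K$. Write
$E(\one_{E_I}|\pi)=\varphi\circ\pi$. The Wiener--Wintner theorem \cite{Assani}
says that, outside one null set, the averages in (\ref{WW}) converge for all
$\beta(n)=e(n\theta)$. The limit is $\int_K\chi(z)\varphi(\pi\Lambda+z)\,dz$ if
$e(\theta)=\chi(\alpha)$ for a character $\chi$ of $K$, and zero otherwise. By
uniform approximation, the limit for a general almost periodic $\beta$ is
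\[
\int_K\tilde\beta(z)\,\varphi(\pi\Lambda+z)\,dz .
\]
Here $\tilde\beta\in C(K)$ is obtained by extending $\beta$ to the Bohr
compactification of $\Z$ and averaging over the fibres of the homomorphism onto
$K$ that extends $n\mapsto n\alpha$. If $\beta\ge0$ and $\beta(0)>0$, then
$\tilde\beta\ge0$ and $\tilde\beta(0)>0$. The measure $\varphi\,dz$ is the image
under $\pi$ of the probability restricted to $E_I$. So $\pi\Lambda$ lies in its
support for almost every $\Lambda\in E_I$, and (\ref{WW}) follows.

For (a), choose $I$ meeting $\Lambda$ with $g>0$ on $\bar I$, and apply
(\ref{WW}) to the almost periodic sequence $\beta(n)=\min_{\bar I+n}g$. The
assertion about $L_T$ follows by partial summation. In case (b), $K$ is a point
and $\varphi=\Pr(E_I)>0$. Then (\ref{WW}) holds almost surely for every $I$,
whether or not $\Lambda$ meets $I$. The same choice of $\beta$, with $g=|f|$,
shows that no nonzero $f\in\A$ vanishes on $\Lambda$. \qed

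\pf{Proof of theorem 2} Properties (a) and (b) are unchanged when a
configuration is translated, by (\ref{shear}). The system (\ref{sys}) is also
translation invariant. Adding to $\Lambda$ an independent shift, uniform on
$[0,\lambda]$, preserves (\ref{hyp}), because the new count in $[0,H]$ is at
most the old count in $[-\lambda,H]$. For (a) and (b) we may thus assume that
the law is invariant under all translations.

Fix a configuration for which the conclusions of Theorem 3 and Lemma 3(a) hold
and $L_T(1)$ stays bounded as $T\to\infty$. The last condition holds almost
surely by the ergodic theorem. Let $\bar\Lambda$ be the closure of $\Lambda$ in
$\B$. We claim that
\begin{equation}
\{(x,x^2):x\in\Lambda\}\quad\mbox{is dense in}\quad\bar\Lambda\times\B .
\label{closure}
\end{equation}
For $F\in C(\B^2)$ put $g(u)=\int F(u,v)\,dv$. Then
\[
L_{T_j}\big(F(x,x^2)-g(x)\big)\longrightarrow0 .
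\]
For characters $F$ this is trivial or is Theorem 3, and the general case
follows by uniform approximation. Now let $F\ge0$ vanish at $(x,x^2)$ for all
$x\in\Lambda$. Then $L_{T_j}(g)\to0$, so $g$ vanishes on $\Lambda$ by
Lemma 3(a). Hence $F$ vanishes on $\bar\Lambda\times\B$, and Urysohn's lemma
gives (\ref{closure}).

By (\ref{closure}), a function $f(x)=F(x,x^2)$ vanishes on $\Lambda$ exactly
when $F(x,\cdot)=0$ for all $x\in\Lambda$. The Fourier coefficients of
$F(x,\cdot)$ are the numbers $f_c(x)$, which proves (a). If $\Lambda$ is a set
of uniqueness for $\A$, then $\bar\Lambda=\B$ and (\ref{closure}) gives
(\ref{iso}). Since $\A\subset\LC$, this proves (b). The final assertion follows
from Lemma 3(b). \qed

Identity (\ref{iso}) makes reconstruction stable. A function in $\LC$ that fits
every sample of a signal in $\LC$ to within $\varepsilon$ is within
$\varepsilon$ of that signal on the whole line.

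\section{A mixing jitter at the critical exponent}

The next result shows that $o(H^{2k-3})$ cannot be replaced by $O(H^{2k-3})$ in
Theorem 2, for any $k\ge4$.

\begin{theorem}
For every $\lambda>0$ there is a stationary mixing sequence $(X_n)$, with each
$X_n$ uniform on $[0,\lambda]$, such that $\Lambda=\{n\lambda+X_n\}$ satisfies
$EV_k(H)=O(H^{2k-3})$ for all $k\ge4$, and almost surely $\Lambda$ is a set of
uniqueness for $\A$ but not for $\LC$.
\end{theorem}

We use a model set in the sense of Meyer \cite{Meyer}, with a random lattice as
in \cite{MS}, but with the strip bent along a parabola. The flow that preserves
this strip is, in the plane, the one used by Elkies and McMullen \cite{EM} to
study $\sqrt n$ modulo $1$.

Let $m=20$. Let $\Gamma$ be a lattice of covolume one in $\R^m$, chosen
according to the $SL_m(\R)$-invariant probability measure, and let $v$ be
uniform in $\R^m/\Gamma$. The mean value formula of Siegel and Rogers
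\cite{Siegel,Rogers} states that, for $s<m$, the expected sum of a Borel
function $F\ge0$ over the linearly independent $s$-tuples of $\Gamma$ equals
its Lebesgue integral. Averaging also over $v$ gives, for $s\le m$,
\begin{equation}
E\sum_{u_1\in\Gamma+v}\
\sum_{\substack{u_2,\dots,u_s\in\Gamma\\ \text{lin. independent}}}
F(u_1,\dots,u_s)=\int_{(\R^m)^s}F . \label{SR}
\end{equation}
The dual lattice $\Gamma^*$ has the same law as $\Gamma$. By the mean value
formula, almost surely no nonzero vector of either lattice has a zero
coordinate.

Write points of $\R^m$ as $z=(x,y,w)$ with $w\in\R^{m-2}$, and dual vectors as
$\gamma=(\omega,c,\zeta)$. Let
\[
P=\{z:\ 0\le y-x^2\le2,\ w\in[0,1]^{m-2}\},
\]
and let $\Pi$ be the set of first coordinates of the points of
$(\Gamma+v)\cap P$.

\begin{lemma}
The process $\Pi$ has intensity $2$, its law is invariant under all
translations, and it is mixing.
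\end{lemma}

\pf{Proof} The intensity is given by (\ref{SR}) with $s=1$. The affine flow
\[
U_t(x,y,w)=(x+t,\ y+2tx+t^2,\ w)
\]
preserves $P$ and the law of $\Gamma+v$, and it translates $\Pi$ by $t$. It
remains to see that it acts on $\Gamma+v$ as a mixing flow. On functions of
$\Gamma$ alone this is the Howe--Moore theorem \cite{HM}, by which every
unbounded one-parameter subgroup of $SL_m(\R)$ is mixing on the space of
lattices. An $L^2$ function orthogonal to these has an expansion
$\sum_{\gamma\in\Gamma^*\setminus\{0\}}F_\gamma(\Gamma)e(\gamma\cdot v)$. It
can be approximated by keeping only the $\gamma$ in a fixed compact subset of
$\{c\ne0\}$. Composition with $U_t$ sends the frequency $(\omega,c,\zeta)$ to
$(\omega+2ct,c,\zeta)$. For large $|t|$, one such truncated function composed
with $U_t$ is therefore orthogonal to any other given one. \qed

For a locally finite set $S$, let $J_H(S)$ be the number of solutions of
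$x_1+\dots+x_4=x_5+\dots+x_8$ in $S\cap[0,H]$.

\begin{lemma}
$EJ_H(\Pi)\le CH^5$ for $H\ge1$.
\end{lemma}

\pf{Proof} A solution comes from points $z_1,\dots,z_8$ of $\Gamma+v$ in
$P_H=P\cap\{0\le x\le H\}$, a set of volume $2H$. The vector
$z_1+\dots+z_4-z_5-\dots-z_8$ lies in $\Gamma$ and has first coordinate zero,
so it is zero. Let $W\subset\R^8$ consist of the vectors
$(\ell(z_1),\dots,\ell(z_8))$, where $\ell$ runs over the real affine functions.
This is a rational subspace containing $(1,\dots,1)$. It lies in the hyperplane
$\Sigma=\{t_1+\dots+t_4=t_5+\dots+t_8\}$, so $s=\dim W\le7$.

For each such $W$ fix an $8\times s$ matrix $(b_{ij})$ whose columns are a
basis of $W\cap\Z^8$, the first being $(1,\dots,1)$. Taking coordinates in a
basis of $\Gamma$, with a point of $\Gamma+v$ as origin, we find
$z_i=\sum_jb_{ij}u_j$ with $u_1\in\Gamma+v$ and $u_2,\dots,u_s\in\Gamma$. The
vectors $u_2,\dots,u_s$ are linearly independent because $\dim W=s$. By
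(\ref{SR}), the expected number of solutions belonging to $W$ is at most
\[
I(W)=\mathrm{vol}\Big\{u\in(\R^m)^s:\ \sum_jb_{ij}u_j\in P_H
\mbox{ for }1\le i\le8\Big\}.
\]
Let $D\ge1$ be the largest absolute value of an $s\times s$ minor of
$(b_{ij})$. Use the corresponding $s$ points $z_i$ as free variables, which
introduces the factor $D^{-m}$. By Cramer's rule the other points are
$z_l=\sum_ia_{li}z_i$ with $a_{li}\in D^{-1}\Z\cap[-1,1]$. Also
$\sum_ia_{li}=1$, since $(1,\dots,1)\in W$. The free indices and these at most
$16$ coefficients determine $W$, so $O(D^{16})$ subspaces have a given $D$.

If $s\le5$, then $I(W)\le D^{-m}(2H)^5$.

Let $s=6$. The two dependent points cannot both be copies of free points, for
the equation of $\Sigma$ would then be a nontrivial relation among free
variables. So some $a_{lj}$ is neither $0$ nor $1$. Membership of all the points
in $P$ gives
\[
\Big|\sum_ia_{li}x_i^2-\Big(\sum_ia_{li}x_i\Big)^2\Big|\le14 .
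\]
The coefficient of $x_j^2$ is $a_{lj}(1-a_{lj})$, of modulus at least $D^{-2}$.
When the other variables are fixed, $x_j$ is thus confined to a set of measure
$O(D)$. Hence $I(W)\le CD^{1-m}H^5$. As $\sum_DD^{17-m}<\infty$, the subspaces
with $s\le6$ contribute $O(H^5)$ in all.

If $s=7$, then $W=\Sigma$ and $z_1,\dots,z_7$ may be taken as free variables.
Put $p_i=x_i-x_{i+4}$ and $q_i=x_i+x_{i+4}$ for $i\le4$. Then
$p_1+\dots+p_4=0$, and the relation among the second coordinates gives
\[
\Big|\sum_{i=1}^3p_i(q_i-q_4)\Big|\le8 .
\]
For fixed $p=(p_1,p_2,p_3)$ and $q_4$, this restricts
$(q_1,q_2,q_3)\in[0,2H]^3$ to a slab of volume $O(H^2/|p|)$. Integration over
$p\in[-H,H]^3$ and $q_4\in[0,2H]$ gives $I(\Sigma)=O(H^5)$. \qed

\pf{Proof of theorem 4} We shall bound $V_k$ through $J_H$, so by scaling we may
take $\lambda=1$. Let $\Pi_r$ consist of the points of $\Pi$ at distance more
than $r$ from all the others. Its intensity $\sigma$ tends to $2$ as $r\to0$.
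Fix $0<r<1$ with $\sigma\ge1$. Take coins with success probability $1/\sigma$
and variables $Y_n$ uniform on $[r,1]$, independent of each other and of $\Pi$.
The interval $[n,n+r]$ contains at most one point $x$ of $\Pi_r$. If it
contains one and the $n$th coin succeeds, set $X_n=x-n$. Otherwise set
$X_n=Y_n$.

The first alternative gives $X_n$ density $1$ on $[0,r]$. The second has
probability $1-r$ and gives density $1$ on $[r,1]$. So $X_n$ is uniform. The
sequence $(X_n)$ is a factor of the product of a mixing system and an
independent sequence, so it is stationary and mixing. Uniqueness for $\A$
follows from Lemma 3(b).

The number $J_H(S)$ is the mean value in $\xi$ of
$|\sum_{x\in S\cap[0,H]}e(\xi x)|^8$, so $J_H^{1/8}$ is subadditive in $S$. Now
$\Lambda\subset\Pi\cup\{n+Y_n\}$, and the second set almost surely has only
trivial relations. Lemma 5 gives $EJ_H(\Lambda)=O(H^5)$. The same mean value
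representation gives $V_k(H)\le N_H^{2k-8}J_H(\Lambda)$, and $N_H\le H+2$. Thus
$EV_k(H)=O(H^{2k-3})$.

Finally, the set $\{2|c|+\|\zeta\|_1\le1/4\}\subset\R^m$ is convex, symmetric
and of infinite volume. By Minkowski's theorem it contains a nonzero
$\gamma=(\omega,c,\zeta)\in\Gamma^*$, and almost surely $c\ne0$. Put
$p(x)=\omega x+cx^2-\gamma\cdot v$. For $(x,y,w)\in(\Gamma+v)\cap P$,
\[
p(x)\equiv-c(y-x^2)-\zeta\cdot w\pmod1 ,
\]
so $\cos2\pi p(x)\ge0$ on $\Pi$. Let $\psi$ be continuous and of period $1$,
positive on $(0,r)$ and zero on $[r,1]$. The function
\[
f(x)=\psi(x)\max\big(0,-\cos2\pi p(x)\big)
\]
belongs to $\LC$, by Fej\'er's theorem applied to both factors. It vanishes on
$\Pi$ and at every $n+Y_n$, hence on $\Lambda$. It is not zero, because $p$
varies by more than $1$ on $(n,n+r)$ for large $n$. \qed

\section{Nonlinear chirps}

Let $\PC$ be the uniform closure of the span of the functions $e(p(x))$, where
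$p$ runs over the real polynomials of all degrees. A process has
\textit{bounded correlation functions} if for every $r\ge1$ there is a $C_r$
such that, for all Borel $F\ge0$,
\begin{equation}
E\sum_{\substack{x_1,\dots,x_r\in\Lambda\\ \text{distinct}}}
F(x_1,\dots,x_r)\le C_r\int_{\R^r}F . \label{corr}
\end{equation}
No decay of correlations is implied. The condition holds for jitter with values
in $[0,\lambda]$ whose $r$-dimensional marginals have densities bounded in terms
of $r$ alone. It also holds for the Poisson process and, by Hadamard's
inequality, for determinantal processes with bounded kernel.

\begin{theorem}
Let $\Lambda$ be a stationary process with bounded correlation functions.
Almost surely, $\Lambda$ is a set of uniqueness for $\PC$ if and only if it is
one for $\A$, and in that case $\sup_\Lambda|f|=\sup_\R|f|$ for all $f\in\PC$.
\end{theorem}

As in Vinogradov's method \cite[Ch.~5]{Vaughan}, translation turns one large
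exponential sum into many, and a mean value estimate limits their number. Fix
$d\ge2$, put $\kappa=d(d+1)/2$, and fix an integer $k$ with $2k>2\kappa+d^2$.
For $\theta\in\R^d$ let
\[
p_\theta(x)=\theta_1x+\dots+\theta_dx^d,\qquad
S_T(\theta)=\sum_{x\in\Lambda\cap[0,T]}e(p_\theta(x)).
\]

\begin{lemma}
Under (\ref{corr}) there is a constant $C$, independent of $R\ge1$, such that
\[
\limsup_{T\to\infty}\ T^{\kappa-2k}\,E\int_{[-R,R]^d}|S_T(\theta)|^{2k}\,
d\theta\le C .
\]
\end{lemma}

\pf{Proof} Majorize the indicator of the cube by $\prod_j\phi(\theta_j/R)$,
with $\phi$ as in Lemma 2. The integral is at most $CR^d$ times the number of
solutions in $\Lambda\cap[0,T]$ of
\[
\Big|\sum_{i=1}^k(x_i^j-y_i^j)\Big|\le1/R,\qquad1\le j\le d .
\]
Sort the solutions by which of the $2k$ entries coincide, and apply
(\ref{corr}) to each pattern. A pattern with $r<2k-\kappa$ distinct points
contributes $O(R^dT^r)=o(T^{2k-\kappa})$. In any other pattern, the number $q$
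of points that occur exactly once satisfies $q\ge2r-2k>d^2$. We have
\[
\Big|\int_0^1e(p_\theta(x))\,dx\Big|\le C(1+|\theta|)^{-1/d}
\]
by \cite[Theorem 7.3]{Vaughan}, and the $q$th power of this bound is integrable
on $\R^d$. So for any choice of signs, the image of Lebesgue measure on
$[0,1]^q$ under $\sum_i\pm(x_i,\dots,x_i^d)$ has a bounded density. On $[0,T]^q$
the density becomes $O(T^{q-\kappa})$ by scaling. Integrating over the other
$r-q$ points, the pattern contributes at most
$CR^d\,T^{r-q}\,T^{q-\kappa}R^{-d}\le CT^{2k-\kappa}$. \qed

\pf{Proof of theorem 5} An independent random shift preserves (\ref{corr}), so
we again assume invariance under all translations. For a compact
$Q\subset\{\theta_d\ne0\}$ put $Z_T(Q)=T^{-1}\sup_Q|S_T|$. We claim that
$Z_T(Q)\to0$ in probability. Otherwise there are $\delta,\beta\in(0,1)$ such
that $\Pr(Z_T(Q)>2\delta)\ge3\beta$ along a sequence $T\to\infty$. By Markov's
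inequality, choose $M\ge1$ with $\Pr(N_T>MT)\le\beta$ for all $T$.

Let $Q^t$ be the set of coefficient vectors of $p_\theta(x-t)-p_\theta(-t)$,
$\theta\in Q$. The coefficient of $x^{d-1}$ is $\theta_{d-1}-d\,t\,\theta_d$, so
$Q^t$ leaves every bounded set as $t\to\infty$. Given $n$, we can thus choose
$t_1,\dots,t_n$ so that the sets $Q^{t_i}$ are more than $2$ apart in the
maximum norm. The variable $Z_T(Q^{t_i})$ differs by $O(1/T)$ in mean from
$Z_T(Q)$ evaluated at $\Lambda-t_i$. For large $T$ in our sequence, each event
\[
\{Z_T(Q^{t_i})>\delta,\ N_T\le MT\}
\]
therefore has probability at least $\beta$. On this event $|S_T|\ge\delta T/2$
on a box centred in $Q^{t_i}$ with sides $2\eta T^{-j}$, $1\le j\le d$, where
$\eta=\delta/(4\pi dM)$. These boxes are disjoint and lie in a cube that does
not depend on $T$. Lemma 6 gives $n\beta(\delta/2)^{2k}(2\eta)^d\le C$, which is
false for large $n$. This proves the claim.

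Exhaust each $\{\theta_d\ne0\}$ by compact sets and use a diagonal argument in
$d$. We obtain $T_j\to\infty$ such that, almost surely,
$T_j^{-1}\sum_{x\in\Lambda\cap[0,T_j]}e(p(x))\to0$ for every real polynomial $p$
of degree at least two. Weyl's criterion identifies $\PC$ with the continuous
functions on $\B\times\B'$, where $\B'=\prod_{d\ge2}\B$, through the curve
$(x,x^2,x^3,\dots)$. The proof of (\ref{closure}) now applies, with these
ordinary means in place of $L_{T_j}$ and with $v\in\B'$. It shows that the image
of $\Lambda$ is dense in $\bar\Lambda\times\B'$, and the theorem follows. \qed

It is not enough to assume (\ref{corr}) for $r\le2$. By (\ref{SR}), the mixing
process $\Pi$ of Section 3 has the same first two correlation functions as a
Poisson process, and it is not a set of uniqueness even for $\LC$. We do not
know whether, for degrees above two, (\ref{corr}) can be replaced by the mere
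absence of additive relations.

\end{document}
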